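# DO TWO STEPS SUFFICE TO SHOW THAT MULTITASK LEARNING IS NOT ALWAYS OPTIMAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continual learning methods are often judged by how closely they match training on all past tasks. However, in linear regression with positive *instability*, an agent that restarts at every task has lower average lifelong error than the multitask agent once the tasks are long enough. Existing arguments for this theorem go through the convergence of the multitask agent. We give a proof of a few lines that does not. The multitask update moves the solution of some task, so two consecutive iterates cannot both be close to that solution. The multitask agent therefore pays a fixed price every two steps, whereas the total error of the restarting agent is bounded. Comparing iterates further apart recovers the known explicit threshold with two corrections, and we show that neither can be omitted.

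## 1 Introduction

A continual learner must both retain old knowledge and adapt to new data, and these goals can conflict (Kumar et al., 2023). Anonymous (n.d.), hereafter *the source paper*, studies the conflict through two gradient descent agents. The *single-task* (ST) agent is reset at each task, and the *multi-task* (MT) agent trains on all tasks seen so far. Its main result (Theorem 4, stated formally as Theorem 15) is that positive instability implies a finite *critical task duration*, beyond which the ST agent is the better one.

The difficulty lies with the MT agent. Its starting point in each task depends on all earlier tasks and on the task duration itself. It is also evaluated on a loss other than the one it minimizes.

Our contribution is a proof in which neither difficulty arises. Its message is that *we need not know where the MT agent goes, only that it cannot stay at the task solution*. The whole proof is in Section 4.2. The appendices concern explicit constants and side remarks, and the main theorem does not depend on them.

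## 2 Background: From Transient Errors to Fixed Points

The source paper splits the gap between the agents into the instability and two transient terms. It bounds the ST term by a geometric series, a step that we keep. For the MT term it unrolls the trajectory across tasks (its Equation 14), argues that the term is negligible (its Lemma 9), and discards it as approximately nonnegative (its Theorem 8). Solving for the task duration gives a threshold (its Theorem 14). The discarded term can in fact be negative, by enough to invalidate that threshold (Example 6 below), so the MT agent does require an argument.

The closest later work is Lanzillotta et al. (2026, Section 3.1). They deduce a critical task duration from the same decomposition for general stochastic learners, *assuming* that both agents converge and that their cumulative transient errors are sublinear in the task duration. They also derive closed forms for quadratic objectives. To obtain the present theorem from their lemma, one must verify its hypothesis for the MT agent. The direct way is to bound the warm starts uniformly in the duration by induction over tasks, apply a convergence rate, and transfer that rate to the current task's loss. Our proof removes these three steps, along with the decomposition.

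Our tools are classical. A limit of iterates of a continuous map must be a fixed point, and the main proof uses a uniform version of this fact. Inequality (4), used for the explicit threshold, is a variant of the standard error estimate for contractions (Banach, 1922; Palais, 2007). We are not aware of an earlier use of either for this theorem.

## 3 Setup: Two Agents and Their Lifelong Error

We use the model of the source paper. Task $i\in\{1,\dots,K\}$ is a noiseless linear regression with solution $\theta_i^\star\in\mathbb R^p$. Its train and test errors are

$$R_i(\theta)=\|\theta-\theta_i^\star\|_{\hat\Sigma_i}^2,\qquad \mathcal R_i(\theta)=\|\theta-\theta_i^\star\|_{\Sigma_i}^2 .$$

Here $\|v\|_S^2=v^\top Sv$, and $\hat\Sigma_i$ and $\Sigma_i$ are the empirical and true uncentered covariances of the inputs.

**Assumption 1** (Assumptions 2 and 6 of the source paper). For some $M>m>0$ and all $i$, we have $mI\preccurlyeq\hat\Sigma_i\preccurlyeq MI$. The learning rate satisfies $0<\eta<1/M$.

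Write $q=1-\eta m\in(0,1)$. The training inputs of task $i$ lie almost surely in the range of $\Sigma_i$, and by Assumption 1 they span $\mathbb R^p$. Hence $\Sigma_i$ is positive definite, and $\mathcal R_i$ vanishes only at $\theta_i^\star$.

**Gradient descent agents.** Each agent takes $h$ steps per task, so its lifetime is $T=hK$. As in the source paper, the factor 2 in the gradient is absorbed into $\eta$. The ST agent starts every task at $\theta_0$ and iterates $\theta\mapsto\theta-\eta\hat\Sigma_i(\theta-\theta_i^\star)$. The MT agent starts at $\theta_0$, is never reset, and during task $i$ iterates

$$F_i(\theta)=\theta-\frac{\eta}{i}\sum_{j\le i}\hat\Sigma_j(\theta-\theta_j^\star).$$

The only fixed point of $F_i$ is the minimizer $\theta^\star_{[1,i]}$ of the strictly convex function $R_1+\dots+R_i$.

Let $\theta_{\mathcal A}^{i,t}$ be the parameters of agent $\mathcal A$ after $t$ steps of task $i$. The total error of an agent and the difference in *average lifelong error* are

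$$L_{\mathcal A}=\sum_{i=1}^K\sum_{t=1}^h\mathcal R_i(\theta_{\mathcal A}^{i,t}),\qquad \Delta_T=\frac{L_{ST}-L_{MT}}{T}.$$

## 4 Multitask is not optimal on long, unstable sequences

### 4.1 Instability and Critical Task Duration

Let $D=\sum_i\mathcal R_i(\theta^\star_{[1,i]})$. The *instability* of the sequence is $\Delta_T^I=D/K$, and the ST transient term is $\Delta_T^{ST}=L_{ST}/T$.

The source paper defines the critical task duration through $\Delta_T^{ST}\le\Delta_T^I$ in its Proposition 1, and through $\Delta_T<0$ in the proof of its Theorem 15. We require both, so that either reading is covered.

**Definition 2** (Critical task duration). The *critical task duration* $\bar h$ is the least nonnegative integer such that $\Delta_T^{ST}<\Delta_T^I$ and $\Delta_T<0$ for all $h>\bar h$. Equivalently, for all $h>\bar h$,

$$L_{ST}<hD\qquad\text{and}\qquad L_{ST}<L_{MT}.\tag{1}$$

### 4.2 The Two-Step Argument

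**Theorem 3** (Existence of the critical task duration). *Under Assumption 1, if $\Delta_T^I>0$, then a finite critical task duration exists.*

**Proof.** Each ST step multiplies $\theta-\theta_i^\star$ by $I-\eta\hat\Sigma_i$, which has norm at most $q$. So for every $h$,

$$L_{ST}\le C:=\sum_{i=1}^K\|\Sigma_i\|\,\|\theta_0-\theta_i^\star\|^2\sum_{t\ge1}q^{2t}<\infty .$$

Since $D>0$, some task $i$ has $\theta_i^\star\ne\theta^\star_{[1,i]}$, that is, $F_i(\theta_i^\star)\ne\theta_i^\star$. The two terms of

$$g(\theta)=\mathcal R_i(\theta)+\mathcal R_i(F_i(\theta))$$

therefore never vanish together. As $g$ is continuous and tends to infinity with $\|\theta\|$, it has a minimum $c>0$, which does not depend on $h$. Grouping the MT iterates of task $i$ into consecutive pairs gives

$$L_{MT}\ge c\,\lfloor h/2\rfloor .$$

Thus (1) holds for all $h>\max\{C/D,\ 1+2C/c\}$. ∎

**A note on generality.** The proof uses only that $F_i$ is a continuous map, independent of $h$, which moves $\theta_i^\star$. The theorem therefore remains true if the MT agent starts each task anywhere, or uses its own positive learning rate, even one for which it diverges.

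**A note on the explicit threshold.** The source paper accompanies its theorem with the value

$$\hat h=\frac{V}{(1-q^2)D},\qquad V=\sum_{i=1}^K\mathcal R_i(\theta_0),$$

obtained by neglecting the sampling error and the MT transient. Comparing iterates $s$ steps apart gives a version in which nothing is neglected. With $\operatorname{cond}$ the ratio of the largest to the smallest eigenvalue, set

$$\rho=\max_i\operatorname{cond}\big(\hat\Sigma_i^{-1/2}\Sigma_i\hat\Sigma_i^{-1/2}\big),\qquad \gamma=\max_i\operatorname{cond}(\Sigma_i),\qquad s=\Big\lceil\frac1{\eta m}\ln\frac{2\sqrt\gamma}{\eta m}\Big\rceil .$$

**Proposition 4** (Explicit threshold). *In the setting of Theorem 3, $\Delta_T^{ST}<\Delta_T^I$ for all $h>\rho\hat h$, and $\Delta_T<0$ for all $h>\rho\hat h+s$.*

The proof is in Appendix A.1. Without sampling error we have $\rho=1$. The first claim then gives exactly the source paper's bound $\hat h$ on the duration defined in its Proposition 1. The second adds a delay $s$ that does not depend on the task solutions or the initialization. Appendix A.2 shows that the proposition becomes false if either $\rho$ or $s$ is removed.

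### 4.3 Illustration in one dimension

Take two tasks with unit covariances, $\theta_1^\star=1$, $\theta_2^\star=2$, $\theta_0=0$ and $\eta=1/2$. The ST agent pays at most $5\sum_{t\ge1}4^{-t}=5/3$ over its whole life. During the second task the MT update is $F_2(\theta)=\theta/2+3/4$, which sends the solution $2$ to $7/4$. Wherever the MT agent is, two consecutive iterates cost

$$(\theta-2)^2+(\theta/2-5/4)^2=\tfrac54\big(\theta-\tfrac{21}{10}\big)^2+\tfrac1{20}\ \ge\ \tfrac1{20}.$$

On a long task these costs exceed $5/3$.

## 5 Discussion and Conclusion

The critical task duration exists because a bounded quantity is eventually overtaken by one that grows linearly. The linear growth has a local cause: at the solution of some task, the gradient of the earlier tasks is nonzero. Convergence of the MT agent helps to locate the crossover, but it is not needed to show that one occurs.

## REFERENCES

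Anonymous. Is multitask learning all we need in continual learning? Manuscript under double-blind review, n.d.

Stefan Banach. Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales. *Fundamenta Mathematicae*, 3:133–181, 1922.

S. Cabay and L. W. Jackson. A polynomial extrapolation method for finding limits and antilimits of vector sequences. *SIAM Journal on Numerical Analysis*, 13(5):734–752, 1976.

Saurabh Kumar, Henrik Marklund, Ashish Rao, Yifan Zhu, Hong Jun Jeon, Yueyang Liu, and Benjamin Van Roy. Continual learning as computationally constrained reinforcement learning. *arXiv:2307.04345*, 2023.

Giulia Lanzillotta, Mandana Samiei, Doina Precup, Razvan Pascanu, and Claire Vernade. To retain or to adapt? Generalizing continual learning. *Transactions on Machine Learning Research*, 2026. arXiv:2607.05609.

Richard S. Palais. A simple proof of the Banach contraction principle. *Journal of Fixed Point Theory and Applications*, 2:221–223, 2007.

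# Appendices

## A Proofs of the supplementary results

### A.1 The explicit threshold

**Proof of Proposition 4.** The matrix $I-\eta\hat\Sigma_i$ commutes with $\hat\Sigma_i$, so $R_i(\theta_{ST}^{i,t})\le q^{2t}R_i(\theta_0)$. By the definition of $\rho$, there is $\alpha_i>0$ with $\alpha_iR_i\le\mathcal R_i\le\rho\alpha_iR_i$. Hence $\mathcal R_i(\theta_{ST}^{i,t})\le\rho q^{2t}\mathcal R_i(\theta_0)$, and summing gives

$$L_{ST}\le\frac{\rho q^2V}{1-q^2}=q^2\rho\hat h D.\tag{2}$$

This proves the first claim. For the second, it suffices to show that for $h>s$,

$$L_{MT}\ge q^2(h-s)D.\tag{3}$$

Fix $i$, and write $a=\theta_i^\star$, $b=\theta^\star_{[1,i]}$, $z_t=\theta_{MT}^{i,t}$, $|\cdot|=\|\cdot\|_{\Sigma_i}$ and $r=\eta m/2$. The map $F_i$ fixes $b$ and is $q$-Lipschitz in the Euclidean norm. Therefore

$$|z_{t+s}-b|\le\sqrt\gamma\,q^s|z_t-b|\le r|z_t-b|.$$

Two triangle inequalities now give

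$$(1-r)\,|b-a|\le|z_{t+s}-a|+r\,|z_t-a|.\tag{4}$$

Take the $\ell^2$ norm over $t=1,\dots,h-s$ and apply Minkowski's inequality:

$$(1-r)\sqrt{h-s}\;|b-a|\le(1+r)\Big(\sum_{t=1}^h|z_t-a|^2\Big)^{1/2}.$$

Since $(1-r)/(1+r)\ge1-2r=q$, squaring and summing over $i$ proves (3). ∎

### A.2 Neither correction can be omitted

**Example 5** (The factor $\rho$). Take $K=p=2$, $\eta=1$, $\theta_0=\theta_1^\star=0$ and $\theta_2^\star=(1,1)$. For both tasks let

$$\hat\Sigma_i=\operatorname{diag}(\tfrac12,\tfrac34),\qquad \|v\|_{\Sigma_i}^2=(v_1-v_2)^2+\delta v_1^2,\qquad\delta>0.$$

With $m=1/2$ and $M=3/4$, we get $V=\delta$, $D=\delta/4$ and $\hat h=16/3$.

Neither agent pays anything on the first task. On the second, the ST iterate is $(1-2^{-t},1-4^{-t})$ and the MT iterate is half of it. With $W=\sum_{t=1}^h(2^{-t}-4^{-t})^2\ge1/16$, this gives

$$L_{ST}\ge W,\qquad L_{MT}\le W/4+h\delta .$$

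Both inequalities in (1) thus fail for every $h<3/(64\delta)$. For small $\delta$ this range extends beyond $\hat h+s=O(\ln(1/\delta))$.

**Example 6** (The delay $s$). We construct sequences with $\Sigma_i=\hat\Sigma_i$ for which $\Delta_T>0$ at $h=\lfloor\hat h\rfloor+1$. Let

$$G=\begin{pmatrix}2&7\\7&50\end{pmatrix},\quad A=\begin{pmatrix}2&-7\\-7&50\end{pmatrix},\quad H=G+A=\begin{pmatrix}4&0\\0&100\end{pmatrix},\quad u=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Both $G$ and $A$ have eigenvalues $1$ and $51$, and $u^\top GH^{-1}u=-0.82$. Put $w=A^{-1}Gu\neq0$ and $d=w+u$, so that $Hw=Gd$.

We work in $\mathbb R^3$. In the plane of the first two coordinates, the tasks are as follows.

| Task | Covariance | Solution |
|---|---|---|
| $1$ | $KG-(K-2)I$ | $0$ |
| $2,\dots,K-1$ | $I$ | $v=\frac{K}{K-2}Gd$ |
| $K$ | $KA$ | $0$ |

The third coordinate forms a separate block, with covariance $1$ and solution $K^{1/4}$ in every task. Take $\theta_0=0$, $m=1$, $M=51K$ and $\eta=K^{-2}$. All asymptotics below are for $K\to\infty$.

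*Minimizers.* Let $b_i$ be the planar part of $\theta^\star_{[1,i]}$, and let $S_i\succcurlyeq iI$ be the sum of the first $i$ planar covariances. For $i<K$ we have $b_i=(i-1)S_i^{-1}v=O(1)$. For $1<i<K$ we have $b_i-b_{i-1}=S_i^{-1}(v-b_{i-1})=O(1/i)$. Since $S_{K-1}=KG$ and $S_K=KH$, we also have $b_{K-1}=d$ and $b_K=w$.

It follows that $D=\Theta(K)$, $V=\Theta(K^{3/2})$ and $\eta h=\Theta(\sqrt K)$. In particular, $q^h$ decays faster than any power of $K$.

*The ST agent.* Every task satisfies $\Sigma_i\theta_i^\star=\theta_i^\star$, so $L_{ST}=V\sum_{t=1}^hq^{2t}$. As $\hat hD=V\sum_{t\ge0}q^{2t}$,

$$\eta\,(hD-L_{ST})\le\eta\Big(D+V+\frac{Vq^{2h}}{1-q^2}\Big)=o(1).\tag{5}$$

*The MT agent.* We bound the contributions to $\eta(L_{MT}-hD)$. The third coordinate contributes at most $\eta\sqrt K/(1-q^2)\le\sqrt K$.

In the plane, task 1 contributes nothing. By induction, the agent ends each task $i$ within $O(q^h)$ of $b_i$, uniformly in $i$. At step $t$ of a task $1<i<K$, it is therefore within $O(q^t/i)$ of $b_i$. These tasks together contribute $O(\ln K)$.

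In the last task the planar iterate is $w+P^t\tilde u$, where $P=I-\eta H$ and $\tilde u=u+o(1)$. Since $Aw=Gu$, its contribution is

$$K\eta\sum_{t=1}^h\Big(2u^\top GP^t\tilde u+\|P^t\tilde u\|_A^2\Big).$$

Summing geometric series and using $A\preccurlyeq H$ gives

$$\eta\sum_{t=1}^hP^t\to H^{-1},\qquad \eta\sum_{t=1}^h\|P^t\tilde u\|_A^2\le\eta\sum_{t\ge1}\|P^t\tilde u\|_H^2\le\tfrac12\|\tilde u\|^2\to1 .$$

Altogether, $\eta(L_{MT}-hD)\le(-0.64+o(1))K$. For large $K$ the MT transient term $(L_{MT}-hD)/T$ is therefore negative. Adding (5) gives $L_{MT}<L_{ST}$, although $h>\hat h$.

### A.3 Singular test covariances

Under Assumption 1, a singular $\Sigma_i$ arises only on a null event. Theorem 3 nevertheless holds for arbitrary positive semidefinite $\Sigma_i$, with blocks of $p+1$ iterates in place of pairs.

Use the notation of Appendix A.1, and choose $i$ with $\mathcal R_i(b)>0$. Let $\chi(x)=\sum_{j=0}^p\chi_jx^j$ be the characteristic polynomial of the linear part of $F_i$. Its roots lie in $(0,1)$, so $\chi(1)\ne0$. The Cayley–Hamilton theorem gives the identity behind polynomial extrapolation (Cabay & Jackson, 1976):

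$$\sum_{j=0}^p\chi_j(z_{t+j}-a)=\chi(1)(b-a).$$

By the triangle and Cauchy–Schwarz inequalities, each block costs at least $\chi(1)^2\mathcal R_i(b)/\sum_j\chi_j^2>0$. So $L_{MT}$ again grows at least linearly in $h$, while $L_{ST}\le C$.

## B Limitations

Like the theorem it reproves, our result concerns full-batch gradient descent on noiseless linear regression. It does not replace the conditional lemma of Lanzillotta et al. (2026) for stochastic learners. The source paper makes separate statements on monotonicity in $h$, two-sided asymptotics and overparametrization, which we neither use nor claim. We also do not claim that the values of $\rho$ and $s$ are optimal.
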